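# THE ORDER OF THE BEST GAUSSIAN APPROXIMATION TO STANDARD AND SMOOTHED EMPIRICAL PROCESSES FOR AN ARBITRARY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that, for every distribution on the line, the smallest mean error with which the empirical process can be coupled to a Brownian bridge is $n^{-1/2}\log K_n$, up to constant factors and a term of order $n^{-1/2}$. Here $K_n$ is the expected number of distinct observations. For smoothing kernels of bounded variation with an exponential moment, the same holds with the observations rounded to the bandwidth, apart from a $\log\log n$ term in the lower bound. The best error in probability can be much smaller. It is determined by a second explicit functional, up to constants and, under smoothing, a polylogarithmic change of bandwidth. The constants do not depend on the distribution, the sample size or the bandwidth.

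## 1. Introduction

Consider a sample $X_1,\dots,X_n$, $n\ge3$, from an arbitrary distribution function (d.f.) $F$, with empirical d.f. $F_n$ and empirical process $Z_n=n^{1/2}(F_n-F)$. Given a d.f. $W$ with density $w$, put $W_b(t)=W(t/b)$ for $b>0$, and let $W_0$ be the unit mass at $0$. The smoothed empirical process and its Gaussian counterpart are

$$\hat Z_n(y)=\int Z_n(y-t)\,dW_b(t),\qquad \hat B(y)=\int B(F(y-t))\,dW_b(t),$$

where $B$ is a Brownian bridge. A *coupling* is a joint construction of the sample and $B$. We measure its error by $\Delta_n=n^{1/2}\sup_y|\hat Z_n(y)-\hat B(y)|$.

The theorem of Komlós, Major and Tusnády [9] gives $\Delta_n=O(\log n)$. This order is best possible when $b=0$ and $F$ is continuous (see Csörgő and Révész [7]). Mack [10, Corollary 2] used the theorem to approximate $\hat Z_n$, and so showed that smoothed processes inherit a strong approximation. This leaves open how well $\hat Z_n$ can actually be approximated, for a given $F$ and $b$. The quantities in question are

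$$M_n=\inf_{\text{couplings}}E\Delta_n,\qquad Q_n(\varepsilon)=\inf\{x:\ P(\Delta_n>x)\le\varepsilon\text{ for some coupling}\}.$$

Several refinements of [9] bear on this question. Mason and van Zwet [11] replaced $\log n$ by $\log d$ for the uniform process on $[0,d/n]$. Rio [12] and Cattaneo and Yu [5] gave upper bounds for classes of functions, including kernels and Haar functions on quasi-uniform partitions. Carter [3] compared multinomial and normal experiments with cells of comparable mass. Lower bounds are known for particular multivariate classes (Beck [1]), and matching bounds for certain smoothness classes [15]. We know of no two-sided result valid for every $F$.

In this article we bound $M_n$ and $Q_n(\varepsilon)$ from both sides, with no assumption on $F$. Let $K_n(b)$ be the expected number of distinct values among $\lceil X_1/b\rceil,\dots,\lceil X_n/b\rceil$, and $K_n(0)$ the expected number of distinct observations. Theorem 1 gives

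$$1+M_n\asymp1+\log K_n(b)$$

when $b=0$. It gives the same for $b>0$ if $K_n(b)\ge(\log n)^5$ and the kernel satisfies condition (K) below. Theorem 2 treats $Q_n(\varepsilon)$, which is governed by a different functional. As consequences, we characterize the distributions whose standard process admits the rate $n^{-1/2}$, and we show that the effect of smoothing on the rate depends on the tails of $F$.

## 2. Main Results and Remarks

We write $\|\ \|$ for the supremum norm, $\|\ \|_\nu$ for the $L^\nu$ norm of a random variable, and $F(I)$ for the mass of $I$. When $b>0$ we assume

(K) $w$ is a probability density of bounded variation, and $\int e^{\beta|t|}w(t)\,dt<\infty$ for some $\beta>0$.

The positive constants $c,C$ may change from line to line. Except in the corollaries, they depend on $w$ only, and they are absolute when $b=0$.

Intervals may be unbounded or single points. For $a\ge0$ put $I^a=I+[-a,a]$. A finite family of intervals $I_j$ is called *$a$-admissible* if the $I_j^a$ are disjoint and $0<F(I_j^a)\le5F(I_j)$. For $a=0$, this just means disjoint intervals of positive mass.

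**THEOREM 1.** *Let $F$, $n\ge3$ and $b\ge0$ be arbitrary.*

(i) *There is a coupling such that $P\{\Delta_n>C(\log K_n(b)+z)\}\le e^{-z}$ for all $z\ge1$.*

(ii) *If $b=0$, then $M_n\ge c\log K_n(0)-C$. If $b>0$, then $M_n\ge c\log[K_n(b)/(\log n)^4]-C$.*

**PROOF OF THEOREM 1.**

*Step 1. One binomial variable.* Put $H(y,\ell)=y\log(y/\ell)-y+\ell$, so that $H(y,\ell)\ge(\sqrt y-\sqrt\ell)^2$. Let $Y$ be binomial $(N,p)$, with $q=1-p$ and $s^2=Npq>0$. For $0\le y\le N$ set

$$\kappa(y)=H(y,pN)+H(N-y,qN),\qquad r(y)=\operatorname{sgn}(y-pN)\sqrt{2\kappa(y)}.$$

Chernoff's inequality gives

$$P\{\kappa(Y)>z\}\le2e^{-z}.\tag{1}$$

Let $\xi$ be standard normal. The inequality of Zubkov and Serov [14] states that $P(Y<j)\le P(\xi\le r(j))\le P(Y\le j)$ for integers $0<j<N$. We claim that, if $Y$ is the quantile transform of $\xi$, then

$$|Y-pN-s\xi|\le1+\xi^2,\tag{2}$$

$$|Y-pN-s\xi-(q-p)\xi^2/6|\le1+C|\xi|^3/s\qquad\text{when }|\xi|\le s/4.\tag{3}$$

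Let $y=pN+t$ solve $r(y)=\xi$. If there is no solution, let $y$ be the corresponding endpoint of $[0,N]$. The quoted inequality gives $|Y-y|\le1$. Both $\kappa$ and $\kappa'$ vanish at $pN$, and

$$1/\kappa''(pN+v)=s^2+(q-p)v-v^2/N$$

differs from $s^2$ by at most $|v|$. Hence $\xi^2\ge t^2/(s^2+|t|)$, which gives $|t|\le s|\xi|+\xi^2$. If $|t|<s^2$, then $y$ is interior and $\xi^2\le t^2/(s^2-|t|)$, which gives $|t|\ge s|\xi|-\xi^2$. The last inequality is trivial if $|t|\ge s^2$. This proves (2).

If $|\xi|\le s/4$, then $|t|\le s^2/3$, and $\xi^2=t^2/s^2-(q-p)t^3/(3s^4)+O(t^4/s^6)$. Solving for $t$ gives (3).

*Step 2. Construction along a tree.* Split $(0,1]$ repeatedly into two subintervals, at fixed points and in arbitrary proportions. For a node $I$ of the resulting tree, let $\ell_I=n|I|$, let $p,q$ be the proportions of its left and right children, and let $\sigma_I^2=\ell_Ipq$. Let $\varphi_I$ be the tent function on $I$ with value $1$ at the splitting point. Splits with $pq=0$ are allowed and contribute nothing.

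Put $G=n^{1/2}B$. At the splitting point of $I$, $G$ exceeds its linear interpolation between the endpoints by $\sigma_I\xi_I$, and the $\xi_I$ are independent standard normal variables. Give the root the count $n$. Given the count $N_I$, give the left child the binomial $(N_I,p)$ quantile transform of $\xi_I$, and give the right child the remainder. These counts have the law of the counts of a uniform sample. So, on an extended space, they are produced by i.i.d. uniform variables $U_1,\dots,U_n$. Set

$$X_i=F^{-1}(U_i),\qquad \eta(t)=\#\{i:U_i\le t\}-nt-G(t).$$

Then $\Delta_n=\|(\eta\circ F)*W_b\|$, where $*W_b$ denotes convolution with $dW_b$.

At the splitting point of $I$, $\eta$ exceeds its linear interpolation by

$$u_I=\delta_I\xi_I+v_I,\qquad \delta_I=\sqrt{pq}\,(\sqrt{N_I}-\sqrt{\ell_I}),\qquad |v_I|\le1+\xi_I^2.\tag{4}$$

Here we used (2), and $v_I$ is centered given $N_I$. By (1),

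$$P(\delta_I^2>z)\le P\{H(N_I,\ell_I)>z\}\le2e^{-z}.\tag{5}$$

Put $\chi_I=1+\xi_I^2+\delta_I^2$, so that $|u_I|\le2\chi_I$. For any chain $I_1,\dots,I_k$ of split nodes, each a child of the preceding one, we claim that

$$E\exp\Big(c\sum_{i\le k}\chi_{I_i}\Big)\le C^k,\tag{6}$$

whatever the proportions.

To see this, let $\kappa_I$ be the variable $\kappa(Y)$ for the split of $I$, and put $H_I=H(N_I,\ell_I)$. The children $I',I''$ of $I$ satisfy the identity $H_{I'}+H_{I''}=H_I+\kappa_I$. Let $I''$ be a child off the chain, with proportion $q$, say. Then

$$|\delta_I|\le|\sqrt{qN_I}-\sqrt{N_{I''}}|+|\sqrt{N_{I''}}-\sqrt{\ell_{I''}}|\le\sqrt{\kappa_I}+\sqrt{H_{I''}}.$$

Summing the identity along the chain now gives $\sum\delta_{I_i}^2\le2H_{I_1}+4\sum\kappa_{I_i}$. Since (1) holds for each $\kappa_{I_i}$ conditionally on the earlier splits, (5) and Hölder's inequality yield (6).

*Step 3. Choice of the tree.* For $b>0$, partition the line into *cells* $(z_j,z_{j+1}]$ of length at most $h$, and let $T$ consist of $0$, $1$ and the values $F(z_j)$. For $b=0$, the cells are single points and $T$ is the closure of the range of $F$. In both cases, disjoint intervals $(s,t]$ with endpoints in $T$ correspond to disjoint unions of consecutive cells, of mass $t-s$.

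Fix $x\in[1,n]$. Start from $t_0=0$. As long as $t_k+x/n\le1$, put

$$s_k=\max\{t\in T:t\le t_k+x/n\},\qquad t_{k+1}=\min\{t\in T:t\ge t_k+x/n\}.$$

The procedure ends at some $t_m$ with $1\le m\le n$. Ignoring empty intervals, we obtain three families.

- The *blocks* are $(t_k,t_{k+1}]$ for $k<m-1$, together with $(t_{m-1},1]$. They have $\ell\ge x$.
- The *short pieces* are the $(s,t]$ of the form $(t_k,s_k]$ or $(t_m,1]$. They have $\ell\le x$.
- The *gaps* are the $(s_k,t_{k+1}]$. Each corresponds to a single cell.

If $x=1$, the expected number $K$ of occupied cells satisfies

$$m/2\le K\le3m.\tag{7}$$

Indeed, each block is occupied with probability at least $1-e^{-1}$, and each gap or short piece contributes at most $1$ to $K$.

The *upper tree* is formed by dividing the blocks into two nearly equal groups, repeatedly, until single blocks remain. Each block is then split into its gap and its short pieces. If $b>0$, the cell of each gap is bisected indefinitely on the real line, and the gap is split at the images of the bisection points under $F$.

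Write $\eta=\eta_1+\eta_2$, where $\eta_1$ is obtained from $\eta$ by linear interpolation across each gap. Then

$$\|\eta_1\|\le\max_{\text{endpoints of blocks}}|\eta|+\max_{\text{short pieces}}\operatorname{osc}\eta.\tag{8}$$

On a short piece with count $N$ we have $\operatorname{osc}\eta\le N+\ell+\operatorname{osc}G$, and the standard bounds

$$P(N\ge z)\le(e\ell/z)^z,\qquad P(\operatorname{osc}G>z)\le Ce^{-cz^2/\ell}\tag{9}$$

hold. If $b=0$, then $\eta_2\circ F=0$.

*Step 4. The error below the bandwidth.* Let $0<h\le b$. Put the cell of a gap in group $j$ if its right endpoint lies in $(jb,(j+1)b]$. At most $m$ groups are nonempty, and the union $A_j$ of group $j$ lies in $[(j-1)b,(j+1)b]$. Define

$$R_j=\sup_z\Big|\int_{A_j\cap(-\infty,z]}\eta_2(F(y))\,dy\Big|.$$

We claim that

$$\|(\eta_2\circ F)*W_b\|\le C\max_jR_j/b,\qquad \|R_j\|_\nu\le C\nu\sqrt{hb}\quad(\nu\ge2).\tag{10}$$

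For the first inequality, integrate by parts on each $[(j-1)b,(j+1)b]$. The suprema and variations of $b^{-1}w((y-\cdot)/b)$ on these intervals add up to at most $C/b$.

For the second, note that $\eta_2(F(y))=\sum_Iu_I\varphi_I(F(y))$, the sum running depth by depth over the nodes inside the gaps. The convergence is bounded, and almost surely it holds for almost every $y$. Consider the nodes at depth $k$ below the gaps of group $j$, listed from left to right. Their real intervals have lengths $\omega_I$ with $\sum\omega_I^2\le2^{1-k}hb$. Their contribution to $R_j$ is at most

$$\max_I\omega_I|u_I|+\max_J\Big|\sum_{I\le J}\omega_I'u_I\Big|,\qquad \omega_I'=\int\varphi_I(F(y))\,dy\le\omega_I.$$

By (4) and (5), $\|u_I\|_\nu\le C\nu$. So the first term has $L^\nu$ norm at most $C\nu(\sum\omega_I^\nu)^{1/\nu}\le C\nu(\sum\omega_I^2)^{1/2}$.

Given the counts of these nodes, the $u_I$ are independent and centered. The sum $\sum\omega_I'\delta_I\xi_I$ is conditionally Gaussian, and $\|\delta_I\|_\nu\le C\sqrt\nu$. Its norm is therefore at most $C\nu(\sum\omega_I^2)^{1/2}$. Bernstein's inequality gives the same bound for $\sum\omega_I'v_I$. Doob's inequality and summation over $k$ prove (10).

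Now take $x=1$ and, if $b>0$, the cells $(jb,(j+1)b]$. The upper tree has depth $\lceil\log_2m\rceil$. At an endpoint of a block, $|\eta|$ is at most the sum of the $|u_I|$ along a chain. By (6), (9) and (10), each of the $O(m)$ variables $V$ in the maxima in (8) and (10) satisfies $Ee^{cV}\le(2m)^C$. A union bound and (7) prove (i).

*Step 5. Statistics for the lower bounds.* Since $K_n(b)\le n$, we may assume that $n$ is large. We first show that for each $a\ge0$ there are cells of length at most $h=a(\log n)^2$ with the following property.

(P) *Any finite family of disjoint unions of consecutive cells, each of mass at least $n^{-2}$, splits into three $a$-admissible families.*

For $a=0$ this is trivial. For $a>0$, cut the line into intervals of length $h/2$. In each, place $\lfloor(\log n)^2/6\rfloor$ disjoint windows of length $3a$, with masses $\mu_i$ from left to right. At most $\log_2(n^2+1)$ indices satisfy $\mu_i>n^{-2}+\sum_{l<i}\mu_l$, because each such index doubles the right side. The same holds in the reverse order. So some window satisfies

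$$\mu_i\le n^{-2}+\min\Big(\sum_{l<i}\mu_l,\ \sum_{l>i}\mu_l\Big).$$

Take its center as a cut point. Every union $I$ of consecutive cells then has $F(I^a)\le3F(I)+2n^{-2}$. Two consecutive cells have total length at least $h/2>2a$. Taking every third member of the family proves (P).

Next let $a=b(\log n)^2$. By (K), $W_b$ has mass at most $1/n$ outside $[-a/2,a/2]$. Let $W'$ be $W_b$ conditioned on this interval. Given an $a$-admissible family, put

$$g_j(y)=W'\{t:y+t\in I_j^{a/2}\},\qquad S_j=\sum_{i\le n}\big(g_j(X_i)-Eg_j(X_i)\big).$$

Then $1_{I_j}\le g_j\le1_{I_j^a}$, and $S_j$ is the increment of $n^{1/2}Z_n*W'$ over $I_j^{a/2}$. Let $S_j^*$ be the same increment of $(G\circ F)*W'$. The vector $S^*$ is Gaussian with the covariance of $S$. The off-diagonal covariances are nonpositive, since $g_ig_j=0$. Because $\|\eta\|\le n+n^{1/2}\|B\|$, every coupling satisfies

$$\Xi:=\max_j|S_j-S_j^*|\le2\Delta_n+4+4n^{-1/2}\|B\|.\tag{11}$$

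Write $P_j=F(I_j)$, $\ell_j=nP_j$, $\sigma_j^2=\operatorname{Var}S_j$ and $\Psi_j(\lambda)=\log Ee^{\lambda S_j}$. For $0\le\lambda\le2$, the law $F$ tilted by $e^{\lambda g_j}$ gives mass at least $P_j$ to $\{g_j=1\}$ and at most $40P_j$ to $\{g_j>0\}$. Computing its central moments shows that, if $P_j\le10^{-4}$,

$$\ell_j/2\le\sigma_j^2\le5\ell_j,\qquad \Psi_j''\le40\ell_j,\qquad \Psi_j'''\ge\ell_j/2\quad\text{on }[0,2].\tag{12}$$

*Step 6. A Lipschitz functional.* Apply Step 3 with $x=1$ to the cells satisfying (P). By (7), $m\ge K_n(0)/3$ if $b=0$, and $m\ge K_n(b)/(9(\log n)^4)$ if $b>0$. Let $d=\lfloor\sqrt{m/6}\rfloor$. Merge the blocks in runs of $d$, apply (P), and discard the intervals of mass above $1/d$. This gives an admissible family of $d$ intervals with $\ell_j\ge d$ and $P_j\le1/d$. By (11), it suffices to show that $E\Xi\ge c\log d$ for large $d$.

Let $A$ be a large constant, and define $t>0$ by $t^2/2+At=\log d+A$. Put

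$$\mu=e^{-t^2/2-At}=e^{-A}/d,\qquad \lambda_j=t/\sigma_j\le t\sqrt{2/d}.$$

Relabel so that $\lambda_1\le\dots\le\lambda_d$. Let $\theta(z)=1/(1+e^{-z})$, whose first three derivatives are bounded in absolute value by $\theta$. For $y\in\mathbf R^d$ define

$$z_j=\lambda_jy_j-t^2-At,\qquad \theta_j=\theta(z_j),\qquad \Theta_j=\sum_{i<j}\theta_i,$$

$$\Phi_j=\lambda_j^{-1}\theta_je^{-\Theta_j},\qquad \Phi=\sum_j\Phi_j.$$

The ordering of the $\lambda_j$ gives

$$\sum_i|\partial_i\Phi|\le\sum_j\theta_j(1+\Theta_j)e^{-\Theta_j}\le e\int_0^\infty(1+s)e^{-s}ds=2e.$$

Hence $E\Phi(S)-E\Phi(S^*)\le2e\,E\Xi$.

Let $\zeta,\zeta',\zeta^1,\zeta^2,\dots$ be independent copies of $(g_j(X_1)-Eg_j(X_1))_j$. With $S^*$ independent of these, put

$$V=\sqrt s\,(\zeta^1+\dots+\zeta^{n-1})+\sqrt{1-s}\,S^*.$$

Gaussian integration by parts shows that the derivative of $E\Phi(V+\sqrt s\,\zeta)$ in $s$ is

$$\frac n{2\sqrt s}E\,D\Phi(V+\sqrt s\,\zeta)[\zeta]-\frac n2E\,D^2\Phi(V+\sqrt s\,\zeta)[\zeta',\zeta'].$$

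Expand about $V$. The first order term has mean zero and the second order terms cancel. Therefore

$$E\Phi(S)-E\Phi(S^*)=\frac n2\int_0^1\!\!\int_0^1\sqrt s\,E\big\{(1-v)D^3\Phi[\zeta,\zeta,\zeta]-D^3\Phi[\zeta,\zeta',\zeta']\big\}\,dv\,ds,\tag{13}$$

with the derivatives taken at $V+v\sqrt s\,\zeta$.

From now on $z_j,\theta_j,\Theta_j$ are evaluated at $V$. The shift by $v\sqrt s\,\zeta$ changes each $\theta_j$ by a factor of at most $e^{\lambda_j}\le2$. Thus, at the shifted point and for $i,k,l\le j$,

$$|\partial_{ikl}\Phi_j|\le C\frac{\lambda_i\lambda_k\lambda_l}{\lambda_j}\,\theta_je^{-\Theta_j/2}\prod_{\iota\in\{i,k,l\}\setminus\{j\}}\theta_\iota .$$

The terms that $\Phi_j$ contributes to (13) are of three kinds.

(a) Consider the terms containing $\zeta'$, and those whose indices are not all equal, say $i\ne k$. The absolute moment involved is at most $CP_iP_k$. Also $\lambda_l\le\lambda_j$ and $n\lambda_i\lambda_kP_iP_k\le Ct^2/d$. Their total is at most

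$$Ct^2d^{-1}E\{\theta_j(1+\Theta_j)^3e^{-\Theta_j/2}\}\le Ct^2d^{-1}Ee^{z_j}.$$

(b) The term containing $\zeta_i^3$ with $i<j$ is at most $Ct^2Ee^{z_i+z_j}$ in absolute value, since $n\lambda_i^2E|\zeta_i|^3\le t^2$.

(c) For the term containing $\zeta_j^3$, use $|\theta'''(z)-e^z|\le C\min(e^z,e^{2z})\le Ce^{(1+1/t)z}$. Uniformly in the shift,

$$\lambda_j^{-2}\partial_j^3\Phi_j=e^{z_j}+O\Big(\lambda_je^{z_j}+e^{(1+1/t)z_j}+\sum_{i<j}e^{z_i+z_j}\Big).$$

Moreover $n\lambda_j^2E\zeta_j^3\ge t^2/10$ by (12).

For each linear form $L$ appearing in these exponents, Taylor's formula gives $\log Ee^{L(V)}=\frac12\operatorname{Var}L(S)+O(t^3/\sqrt d)$. Consequently, uniformly as $d\to\infty$,

$$Ee^{z_j}\sim\mu,\qquad Ee^{(1+1/t)z_j}\sim\mu e^{1/2-A},\qquad Ee^{z_i+z_j}\le(1+o(1))\mu^2\quad(i\ne j).$$

Substituting in (13), and recalling that $d\mu=e^{-A}$, we find

$$E\Phi(S)-E\Phi(S^*)\ge t^2e^{-A}\big(\tfrac1{60}-Ce^{-A}-o(1)\big),$$

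where $C$ is free of $A$. Fix $A$ large. Since $t^2\sim2\log d$, this proves (ii). ∎

To describe the error in probability, define for $x\ge1$

$$\psi_x(\ell)=\min\{(\ell/x)^x,\ x/\ell\},\qquad \Lambda_n(a,x)=\sup\sum_j\psi_x(nF(I_j)),$$

the supremum running over all $a$-admissible families. Put

$$D_n(a)=\inf\{x\ge1:\ \Lambda_n(a,x)\le e^x\}.$$

The function $e^{-x}\psi_x(\ell)$ is continuous and nonincreasing in $x$. So $\Lambda_n(a,x)\le e^x$ exactly when $x\ge D_n(a)$. Since $\psi_x(\ell)\le\ell$, we have $\Lambda_n\le n$ and $D_n\le\log n$. Also, $D_n(a)$ is nonincreasing in $a$.

**THEOREM 2.** *Let $F$, $n\ge3$ and $b\ge0$ be arbitrary.*

(i) *For each $x\ge D_n(b(\log n)^{-4})$ there is a coupling with $P(\Delta_n>Cx)\le e^{-x}$.*

(ii) *With $D=D_n(b(\log n)^2)$, every coupling satisfies $P(\Delta_n\le cD)\le Ce^{-D/4}$.*

In the corollaries, $F$ and $\varepsilon\in(0,1)$ are fixed and $n\to\infty$.

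**COROLLARY 1.** *Let $b=0$. Then $1+Q_n(\varepsilon)\asymp D_n(0)$, with constants depending on $\varepsilon$ only. Moreover:*

(i) *$M_n$ is bounded if and only if $F$ has finite support.*

(ii) *$Q_n(\varepsilon)$ is bounded if and only if $F$ is purely atomic and the number of atoms with mass in $[t,2t]$ is bounded over $t>0$.*

(Thus for geometric and Poisson laws, $Q_n(\varepsilon)$ is bounded while $M_n\asymp\log\log n$.)

**COROLLARY 2.** *Assume* (K), *and let $b=n^{-\gamma}$ with $\gamma>0$.*

(i) *If $F$ has a density, then $M_n\asymp\log n$.*

(ii) *If $F$ is normal, then $Q_n(\varepsilon)\asymp\log n$.*

(iii) *Suppose $F$ has a density $f(y)\asymp y^\alpha$ on $(0,1)$, zero elsewhere, with $\alpha\ge0$. Put $\gamma_0=1/\max(2,\alpha+1)$. Then $Q_n(\varepsilon)$ is bounded if $\gamma<\gamma_0$, and $Q_n(\varepsilon)\asymp\log n$ if $\gamma>\gamma_0$.*

**PROOF OF THEOREM 2.** (i) By Theorem 1 we may assume that $n$ is large and $x\le\log n$. Take cells satisfying (P) with $a=b(\log n)^{-4}$, so that $h=b(\log n)^{-2}$. Carry out Steps 2 and 3 with the given $x$. The short pieces of mass below $n^{-2}$ contribute at most $2$ to the sum of the $\psi_x(\ell)$. Hence (P) gives

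$$\sum_{\text{blocks}}\ell^{-1}\le3e^x,\qquad \sum_{\text{short pieces}}\psi_x(\ell)\le5e^x.\tag{14}$$

We shall alter $G$ on the upper tree so that the error there is at most a multiple of $x$, while the law of $G$ hardly changes.

Let $A$ be a large constant. The constants $C$ in the estimates below are free of $A$. Call an internal node of the upper tree *high* if it contains at least $e^{Ax}$ blocks, and *low* otherwise. Call it *heavy* if $\sigma_I^2\ge e^{Ax}$, and *light* otherwise.

We have $\sigma_I^{-2}=\ell_{I'}^{-1}+\ell_{I''}^{-1}$ for the children $I',I''$. By the Cauchy–Schwarz inequality, a node $J$ consisting of $k$ blocks satisfies $\ell_J^{-1}\le k^{-2}\sum\ell^{-1}$, the sum being over those blocks. Since $k$ grows geometrically up the tree, (14) gives

$$\sum_I\sigma_I^{-2}\le Ce^x,\qquad \sum_{I\text{ high}}\sigma_I^{-2}\le Ce^{x-2Ax}.\tag{15}$$

In particular, all high nodes are heavy, and there are at most $Ce^{(A+1)x}$ light nodes.

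Write $[y]_L$ for the point of $[-L,L]$ nearest to $y$. Let $\Gamma=A^2x$. Put $\Gamma_I=0$ for high nodes and $\Gamma_I=\Gamma$ for low nodes. For heavy $I$ put $L=\sigma_I^{1/4}$ and

$$\bar u_I=[\delta_I]_L[\xi_I]_L+(q-p)[\xi_I]_L^2/6.$$

Then $|\bar u_I|\le\chi_I$. If $|\delta_I|,|\xi_I|\le L$, then (3), applied with $s=\sigma_I+\delta_I$, gives $|u_I-\bar u_I|\le2$.

We define $\tilde G=G+\sum_I\rho_I\varphi_I$ and $\tilde\eta=\eta-\sum_I\rho_I\varphi_I$ from the root downward. On reaching $I$, the values of $\tilde\eta$ at its endpoints are known. Let $m_I$ be their linear interpolation at the splitting point. The value of $\tilde\eta$ there will be $m_I+u_I-\rho_I$.

Say that a heavy node *fails* if $\max(|\delta_I|,|\xi_I|)>L$, and that a light node fails if $|m_I+u_I|>\Gamma$. A node is *active* if none of its strict ancestors fails. For active heavy nodes set

$$\rho_I=(m_I+\bar u_I)-[m_I+\bar u_I]_{\Gamma_I},$$

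and set $\rho_I=0$ for all other nodes.

At the splitting point of an active node which does not fail, $|\tilde\eta|\le\Gamma_I+2$. Hence $|m_I|\le\Gamma_I+2$ for active $I$, and $|\rho_I|\le3\chi_I$ always. If no node fails, then $|\tilde\eta|\le\Gamma+2$ at all endpoints of blocks.

For an active low node $I$, consider the chain formed by $I$ and its low ancestors. Its length is at most $2Ax$, and $|\tilde\eta|\le2$ at the endpoints of its first node. Suppose that $2+2\sum\chi_J\le\Gamma$, the sum being over the chain. Induction along the chain then shows that all its $\rho_J$ vanish and that $|m_I+u_I|\le\Gamma$. By (6), for large $A$ and every low $I$,

$$P\{\rho_I\ne0,\text{ or }I\text{ is active, light and fails}\}\le C^{2Ax}e^{-c(\Gamma-2)/2}\le e^{-4Ax}.\tag{16}$$

By (5), a heavy node fails with probability at most $4e^{-L^2/2}\le C\sigma_I^{-4}\le Ce^{-Ax}\sigma_I^{-2}$. Combining this with (15) and (16), some node fails with probability at most $Ce^{x-Ax}$.

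We now compare the laws of $\tilde G$ and $G$. Given the coordinates of the ancestors, $\xi_I$ is replaced by $\xi_I+f_I(\xi_I)$, where $f_I=\rho_I/\sigma_I$. This function is bounded and Lipschitz, and almost everywhere

$$|f_I'|\le2L/\sigma_I\le\tfrac12,\qquad |f_I'|\le\sigma_I^{-1}\chi_I1\{\rho_I\ne0\}.$$

So the change of coordinates is a triangular bijection. The conditional Kullback–Leibler divergence of the new coordinate from the standard normal law is

$$E\{\xi f_I+f_I^2/2-\log(1+f_I')\}=E\{f_I^2/2+f_I'-\log(1+f_I')\}\le E\{f_I^2+f_I'^2\}.$$

By the chain rule, the Cauchy–Schwarz inequality, (15) and (16), the total divergence is at most

$$C\sum_I\sigma_I^{-2}E\big[\chi_I^21\{\rho_I\ne0\}\big]\le Ce^{x-2Ax}.$$

The bridges of $G$ inside the blocks are unchanged and are independent of these coordinates. By Pinsker's inequality and maximal coupling, there is therefore a Brownian bridge $B'$ with

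$$P(n^{1/2}B'\ne\tilde G)\le Ce^{x-Ax}.$$

We couple the sample with $B'$. The bounds (9) involve only marginal laws. For large $A$, they show that the error oscillates by more than $(2A+1)x$ on a given short piece with probability at most $Ce^{-Ax}(\ell/x)^x$. By (14), these probabilities add up to at most $Ce^{x-Ax}$.

Finally, $\tilde G-G$ is linear on each block, so $\eta_2$ is unchanged. If $b>0$, then $\sqrt{hb}=b/\log n$. So (10) gives $\|(\eta_2\circ F)*W_b\|\le C$ outside an event of probability $n^{-2}\le e^{-x}/2$. Fixing $A$ large and using (8) proves (i).

(ii) We may assume that $D$, and hence $n$, is large. Put $x=D/2$ and $y=10^{-5}x$. There is an admissible family with $\sum\psi_x(\ell_j)>e^x$. Discard its members of mass above $10^{-4}$, which lowers the sum by at most $10^4$. We use the notation of Step 5. Since $P(\|B\|>n^{1/2})\le2e^{-2n}$, it suffices by (11) to prove

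$$P(\Xi\le y)\le Ce^{-x/2}.\tag{17}$$

Either the members with $\ell_j\ge24y$, or those with $\ell_j<24y$, contribute at least $e^x/3$ to the sum. Keep only that subfamily.

In the first case, put $\lambda_j=(24y/\ell_j)^{1/2}\le1$ and

$$U=\sum_j\lambda_j\big(e^{\lambda_j(S_j-y)}-e^{\lambda_jS_j^*}\big).$$

If $\Xi\le y$, then $U\le0$. By (12), $\Psi_j(\lambda_j)\ge\lambda_j^2\sigma_j^2/2+2\lambda_jy$. Hence $EU\ge\sum\lambda_j^2\ge ce^x$.

The variables $e^{\lambda_jS_j}$ are nonpositively correlated, since $g_ig_j=0$ implies $Ee^{\lambda_ig_i+\lambda_jg_j}\le Ee^{\lambda_ig_i}Ee^{\lambda_jg_j}$. So are the $e^{\lambda_jS_j^*}$. By (12), all their second moments are at most $e^{1920y}$. Thus $\operatorname{Var}U\le4e^{1920y}\sum\lambda_j^2$, and Chebyshev's inequality gives (17).

In the second case, let $k=\lceil x/10\rceil\le n$, so that $\ell_j\le k/400$. Let $N_j$ be the number of observations in $I_j$, and put

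$$U=\sum_j\big(1\{N_j\ge k\}-1\{S_j^*\ge k/2\}\big).$$

Since $S_j\ge N_j-5\ell_j$, again $\Xi\le y$ implies $U\le0$. Furthermore,

$$P(N_j\ge k)\ge(\ell_j/k)^ke^{-2\ell_j}\ge\Big(\frac{\ell_j}{ek}\Big)^k,\qquad P(S_j^*\ge k/2)\le e^{-k^2/(40\ell_j)}\le\frac12\Big(\frac{\ell_j}{ek}\Big)^k.$$

Let $\mu=\sum P(N_j\ge k)$. Then $EU\ge\mu/2$, and $\mu\ge e^{-k}\sum\psi_x(\ell_j)\ge e^{x-k}/3$. Within each of the two families, the indicators are nonpositively correlated, because the conditional law of one variable decreases stochastically as the other increases. Hence $\operatorname{Var}U\le3\mu$ and $P(U\le0)\le12/\mu$, which gives (17). ∎

**PROOF OF COROLLARY 1.** The first assertion is Theorem 2 with $b=0$. Part (i) follows from Theorem 1, since $K_n(0)$ is bounded exactly when the support is finite.

Suppose the condition in (ii) holds, with atoms of masses $p_i$. The mass of any interval is then comparable to its largest atom. Since $\psi_x\le x\psi_1$,

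$$\Lambda_n(0,x)\le Cx\sum_i\min\{np_i,\ 1/(np_i)\}\le Cx.$$

So $D_n(0)$ is bounded.

If the condition fails, then for every $k$ there are $k$ disjoint intervals with masses in some $[t,2t]$. For purely atomic $F$, take single points. Otherwise, remove the $o(1/t)$ atoms of mass at least $t$. The remaining intervals can be cut into at least $c/t$ pieces of the required mass, for small $t$. Given $x\ge3$, take $k>4e^x$ and $n=\lceil x/t\rceil$. Then $\Lambda_n(0,x)\ge k/4>e^x$, so $D_n(0)$ is unbounded. ∎

**PROOF OF COROLLARY 2.** (i) Let $p_j\le b$ be the integral of $\min(f,1)$ over $(jb,(j+1)b]$, where $f$ is the density. Then $K_n(b)\ge c\sum\min(np_j,1)\ge c\min(n,1/b)$. Apply Theorem 1.

For the lower bounds in (ii) and (iii), monotonicity of $D_n$ allows us to assume $\gamma<1$. Put $a=b(\log n)^2$. It suffices to show that $\Lambda_n(a,x)\ge n^c$ for $1\le x\le\log n$. In a region where $f$ varies by a bounded factor, intervals of length $Ca$ placed $3a$ apart form an admissible family. We use the following regions.

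- For the normal law, taken centered, use $[y_0-1/y_0,y_0]$ with $naf(y_0)=\log n$.
- For $\alpha>1$, use $[y_0,2y_0]$ with $nay_0^\alpha=\log n$.
- For $\alpha\le1$, use $[1/4,3/4]$.

In the first two cases there are at least $n^c$ intervals with $\log n\le\ell_j\le C\log n$. In the third, $\Lambda_n(a,x)\ge c/(na^2)$. Each of these suffices, and Theorem 1 gives the matching upper bounds.

Finally let $\gamma<\gamma_0$ and $a=b(\log n)^{-4}$. The $j$-th interval from the left in an admissible family contains a point $y_j\in(2(j-1)a,1)$. Hence $5F(I_j)\ge F([y_j-a,y_j+a])\ge ca(ja)^\alpha$, and

$$\Lambda_n(a,1)\le\sum_j\ell_j^{-1}\le\frac{C\log n}{na^{\max(2,\alpha+1)}}\to0.$$

Thus $D_n(a)=1$ for large $n$, and Theorem 2(i) applies. ∎

**REMARKS.**

(a) The upper bounds use only the bounded variation of $w$. The lower bounds use only that the smoother has mass at most $1/n$ outside $[-a/2,a/2]$. In particular, Theorem 2(ii) holds with $D=D_n(a)$ for any member of a Heaviside sequence, in the sense of [10], with this property.

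(b) The coupling in Theorem 1(i) has an exponential tail. So the bounds on $M_n$ also hold for the least $L^\nu$ norm of $\Delta_n$, for each fixed $1\le\nu<\infty$.

(c) The difference between the two theorems can be explained informally. The skewness of a count displaces its quantile of level $1-e^{-x}$ by an amount of order $x$, however large its mean $\ell$ may be. The mean error therefore counts all well occupied cells alike. Removing the displacement costs an entropy proportional to $1/\ell$, and so cells with many observations matter little in probability.

(d) Several devices are borrowed. The recursive quantile construction is that of [9]. Inequalities (2) and (3) are of Tusnády type; see Carter and Pollard [4] for $p=1/2$. Comparing binomial and normal laws node by node in an information distance appears in [2] and [3], and the entropy computation for triangular maps follows Talagrand [13]. Formula (13) is a Slepian–Stein interpolation, as used by Chernozhukov, Chetverikov and Kato [6]. That skewness limits the normal approximation of maxima is known for independent, identically distributed coordinates; see Fang and Koike [8].

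## 3. Open Questions

(i) For $b>0$, is there a functional of $F$ and $w$ which removes the powers of $\log n$ from Theorems 1 and 2?

(ii) Our couplings are constructed separately for each $n$. What is the best almost sure rate, for a given $F$, along a single infinite sample?

(iii) For which $F$ does $M_n/\log K_n(0)$ converge when $b=0$?

(iv) What replaces $K_n$ and $D_n$ for censored or multivariate observations?

## References

[1] BECK, J.: *Lower Bounds on the Approximation of the Multivariate Empirical Process*, Z. Wahr. Verw. Geb., **70** (1985), 289-306.

[2] BROWN, L. D., CARTER, A. V., LOW, M. G. and ZHANG, C.-H.: *Equivalence Theory for Density Estimation, Poisson Processes and Gaussian White Noise with Drift*, Ann. Statist., **32** (2004), 2074-2097.

[3] CARTER, A. V.: *Deficiency Distance Between Multinomial and Multivariate Normal Experiments*, Ann. Statist., **30** (2002), 708-730.

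[4] CARTER, A. and POLLARD, D.: *Tusnády's Inequality Revisited*, Ann. Statist., **32** (2004), 2731-2741.

[5] CATTANEO, M. D. and YU, R.: *Strong Approximations for Empirical Processes Indexed by Lipschitz Functions*, arXiv:2406.04191, (2024).

[6] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K.: *Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors*, Ann. Statist., **41** (2013), 2786-2819.

[7] CSÖRGŐ, M. and RÉVÉSZ, P.: Strong Approximations in Probability and Statistics, Academic Press, (1981).

[8] FANG, X. and KOIKE, Y.: *High-Dimensional Central Limit Theorems by Stein's Method*, Ann. Appl. Prob., **31** (2021), 1660-1686.

[9] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G.: *An Approximation of Partial Sums of Independent RV's and the Sample DF, I*, Z. Wahr. Verw. Geb., **32** (1975), 111-131.

[10] MACK, Y. P.: *Remarks on Some Smoothed Empirical Distribution Functions and Processes*, Bull. Inform. Cybernet., **21** (1984), 29-35.

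[11] MASON, D. M. and VAN ZWET, W. R.: *A Refinement of the KMT Inequality for the Uniform Empirical Process*, Ann. Prob., **15** (1987), 871-884.

[12] RIO, E.: *Local Invariance Principles and Their Application to Density Estimation*, Prob. Th. Rel. Fields, **98** (1994), 21-45.

[13] TALAGRAND, M.: *Transportation Cost for Gaussian and Other Product Measures*, Geom. Funct. Anal., **6** (1996), 587-600.

[14] ZUBKOV, A. M. and SEROV, A. A.: *A Complete Proof of Universal Inequalities for the Distribution Function of the Binomial Law*, Th. Prob. Appl., **57** (2013), 539-544.

[15] *The Positivity Barrier in Empirical-to-Gaussian Approximation*, arXiv:2612.19842, (2026).
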